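# Wealth Dependence of the Worst Case Measure in Complete and Incomplete Market Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gundel reduced robust utility maximization to a classical problem under a worst case measure, for one initial wealth at a time. We determine how irregularly this measure can depend on wealth in finite-state models with finitely many priors and their mixtures. For HARA utility it is constant. For every other utility function satisfying the Inada conditions, every wealth interval and every $n\ge 8$, we construct an incomplete $n$-state model in which it switches at least $2^{\lfloor n/2\rfloor-3}$ times between two almost singular priors. If marginal utility is also semialgebraic, the maximal number of switches is $2^{\Theta(n)}$. The weights of the priors can approximate a given continuous path if and only if the path is invariant under the affine symmetries of the utility function.

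In complete models we obtain a dichotomy for $C^2$ utility functions with $u''<0$ and $u'$ of closed form. If inverse marginal utility is a finite combination of terms $y^a(\log y)^m$, the number of switches is bounded, and we compute its maximum. Otherwise every continuous path can be approximated.

**Keywords:** robust utility maximization, reverse $f$-projections, worst case measure, wealth effects, parametric linear programming

**JEL Classification:** D81, G11

**AMS Subject Classification:** 62C20, 90C31, 91B16, 91G10

## 1 Introduction

An investor with utility function $u$, initial wealth $x$ and a convex set $\mathcal Q$ of subjective measures faces the problem

$$\text{Maximize }\inf_{Q\in\mathcal Q}E_Qu(X)\text{ over all claims }X\text{ that can be financed with }x.\tag{1}$$

Gundel [13] showed that (1) reduces to a classical problem with one subjective measure $Q^*$ and one martingale measure $P^*$. The pair $(P^*,Q^*)$ minimizes the divergence $E_Qv(\lambda\,dP/dQ)$, where $v$ is the convex conjugate of $u$. Föllmer and Gundel [9] and Schied and Wu [21] extended this reduction. But $\lambda$ is the Lagrange multiplier of the budget constraint, so the reduction holds for one value of $x$ at a time. What can be said about $Q^*$ as a function of $x$?

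In two well-known situations it is constant. The first is that of logarithmic, power and exponential (HARA) utility; see Goll and Rüschendorf [11] and [13], Remark 3(iii). The second, studied by Schied [20], is that of a complete market with a least favorable measure in the sense of Huber and Strassen [14]. Such a measure need not exist, as the examples of Backhoff Veraguas and Fontbona ([1], Example 2.7) and Gül [12] illustrate.

The closest result on wealth concerns a single subjective measure. In 2006, Kramkov and Sîrbu [16] proved, under regularity assumptions, that marginal prices are locally independent of wealth in all models only for power or exponential utility. Mostovyi, Sîrbu and Zariphopoulou [17] later showed that non-homothetic utility can lead to a value function that is not twice differentiable. These results show that wealth effects occur. They leave open whether $Q^*$ moves monotonically, changes direction only a few times, or obeys any other restriction of this kind.

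We fix $u$ and let the model vary. The state space is finite and $\mathcal Q$ is the convex hull of finitely many priors, so all integrability assumptions of [13] hold. Our results are the following.

* *Complete markets* (Theorem 1). Let $u$ be $C^2$ with $u''<0$. If $(u')^{-1}$ is a finite combination of terms $y^a(\log y)^m$, then the maximal number of switches of $Q^*$ between two priors is $r-1$, where $r$ is the order of this combination. For every other $u$ with $u'$ of closed form, the weights of the priors in $Q^*$ can approximate any continuous path.
* *Paths in incomplete markets* (Theorem 2). For every $u$, a continuous path can be approximated if and only if it is invariant under the affine symmetries of $u$. If $u$ is not HARA and $u'$ is of closed form, this is no restriction.
* *A lower bound* (Theorem 3). For every non-HARA $u$, an incomplete model with $n\ge8$ states can have $2^{\lfloor n/2\rfloor-3}$ switches in any prescribed wealth interval, between two priors that are almost singular. If $u'$ is semialgebraic, there is an upper bound $C^n$.

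Thus the wealth independence in [13], Remark 3(iii), does not extend to any further utility function, even if it is weakened to a subexponential bound on the number of switches. These results concern the location of $Q^*$. Our constructions use states of small probability, and we do not claim a lower bound on the utility lost by using a wrong measure.

The main idea is to choose rare states on which the divergence becomes a prescribed quadratic or linear program with wealth as its parameter. In an incomplete market the martingale measure then transmits the solution of this program to the states that carry almost all the probability.

Several ingredients come from elsewhere. Exponentially long solution paths in parametric linear programming are due to Murty [18] and Goldfarb; see Gärtner, Jaggi and Maria [10], who transfer them to support vector machines. Our polytope is of the same type and is based on the tent map expansion of the parabola used by Yarotsky [25]. Counting preference switches by zeros of exponential polynomials goes back to Bell [3], and the utility functions of finite order appear in the work of Dybvig and Liu [8] on fund separation. The approximation statements are in the spirit of the Sonnenschein–Mantel–Debreu theorem [5].

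Sections 2 and 3 contain the definitions and some general facts on worst case measures. Complete models are treated in Section 4 and incomplete models in Section 5. Section 6 proves the exponential bounds. Section 7 compares two specific utility functions, and Section 8 gives a consequence for marginal prices without model uncertainty.

## 2 Preliminaries

As in [13], a *utility function* is a strictly increasing, strictly concave $C^1$ function $u:(\bar x,\infty)\to\mathbb R$, where $\bar x\ge-\infty$, with $u'(\bar x+)=\infty$ and $u'(\infty)=0$. Put $I:=(u')^{-1}$ and $v(y):=u(I(y))-yI(y)$. Then $v$ is strictly convex on $(0,\infty)$ and $v'=-I$. We call $u$ *HARA* if $I(y)=B+Ay^{-p}$ or $I(y)=B-A\log y$ with $A,p>0$. Throughout, $J\subset(\bar x,\infty)$ is a compact interval of positive length, $\Delta_d$ is the set of probability vectors in $\mathbb R^d$, and $|\cdot|$ is the Euclidean norm.

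A *market* consists of a finite set $\Omega$ and the linear space $\mathcal G\subset\mathbb R^\Omega$ of discounted gains from trading. We assume that the set $\mathcal P$ of strictly positive probability measures that annihilate $\mathcal G$ is nonempty. The market is *complete* if $\mathcal P$ is a singleton. Every such $\mathcal G$ arises from a one-period market whose price increments form a basis of $\mathcal G$.

A *model with $d$ priors* is a market together with affinely independent, strictly positive probability measures $Q_1,\dots,Q_d$. We write
$$Q_\theta:=\sum_i\theta_iQ_i,\qquad \mathcal Q:=\{Q_\theta:\theta\in\Delta_d\},\qquad v_\lambda(P|Q):=E_Q\,v\Big(\lambda\frac{dP}{dQ}\Big),$$
and, for $x>\bar x$,
$$U_Q(x):=\sup\{E_Qu(X):X\in x+\mathcal G,\ X>\bar x\}.$$

We use the following standard facts for finite $\Omega$ ([6], Chapter 3). The supremum is attained at a unique $X$, which is characterized by $E_Q[u'(X)G]=0$ for all $G\in\mathcal G$. The function $U_Q$ is differentiable with $U_Q'(x)=E_Qu'(X)$, and
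$$U_Q(x)=\min_{\lambda>0,\ P\in\mathcal P}\{v_\lambda(P|Q)+\lambda x\}.\tag{2}$$

**Definition 1** *A* worst case measure *for $x$ is a minimizer of $U_Q(x)$ over $Q\in\mathcal Q$. A* dual solution *for $x$ is a minimizer $(\lambda,P^*,Q^*)$ of $v_\lambda(P|Q)+\lambda x$ over $(0,\infty)\times\mathcal P\times\mathcal Q$.*

The map $Q\mapsto U_Q(x)$ is a supremum of linear functions, hence convex and lower semicontinuous. So worst case measures exist, and by (2) they are exactly the third components of dual solutions. In the terminology of [13], Theorem 2, $P^*$ is a robust minimax measure and $Q^*$ is its reverse $v_\lambda$-projection.

**Definition 2** *(i) A model with two priors has $N$* switches *in an interval if the interval contains points $x_0<\dots<x_N$ at which the worst case measure is unique and alternates between $Q_1$ and $Q_2$.*

*(ii) A continuous path $\gamma:J\to\Delta_d$ is* approximable *if for every $\delta>0$ there is a model with $d$ priors in which each $x\in J$ has a unique worst case measure $Q_{\theta(x)}$, and $|\theta(x)-\gamma(x)|<\delta$.*

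Finally, a function is of *closed form* if it is definable, with parameters, in the real field with exponentiation. This class contains all functions built from constants and the identity by arithmetic operations, $\exp$, $\log$, real powers and finitely many case distinctions. It is closed under composition, inversion and differentiation. By Wilkie's theorem [24], a definable subset of $\mathbb R$ is a finite union of points and intervals. Consequently, a function of closed form on $\mathbb R$ is $C^1$ and monotone near $+\infty$ and near $-\infty$ ([7], Chapters 3 and 7).

## 3 Worst Case Measures

**Lemma 1** *(i) All dual solutions for a given $x$ have the same $\lambda\,dP^*/dQ^*$.*

*(ii) If $\lambda,\lambda'$ belong to dual solutions for $x<x'$, then $\lambda\ge\lambda'$.*

*(iii) Consider models indexed by $\epsilon>0$ that contain pairs with $v_\lambda(P^\epsilon|Q^\epsilon)\to v(\lambda)$ for every $\lambda>0$ as $\epsilon\to0$. If $x_\epsilon\to x>\bar x$, then the multipliers of dual solutions for $x_\epsilon$ converge to $u'(x)$.*

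*Proof* (i) We argue as in [13], Proposition 3. The function $(\mu,q)\mapsto qv(\mu/q)$ is convex, and its midpoint inequality is strict unless the two ratios $\mu/q$ agree. The objective is a sum of such functions of $(\lambda P(\omega),Q(\omega))$ plus a linear function, and the set of all $(\lambda P,Q)$ is convex.

(ii) The multiplier for $x$ minimizes $H(\lambda)+\lambda x$, where $H(\lambda):=\inf_{P,Q}v_\lambda(P|Q)$. Adding the two optimality inequalities gives $(\lambda-\lambda')(x-x')\le0$.

(iii) The functions $H_\epsilon$ are convex by the joint convexity in (i). Jensen's inequality gives $v(\lambda)\le H_\epsilon(\lambda)\le v_\lambda(P^\epsilon|Q^\epsilon)$. Hence $H_\epsilon(\lambda)+\lambda x_\epsilon$ converges pointwise to $v(\lambda)+\lambda x$, which has the unique minimizer $u'(x)$. For small $\eta>0$, the values at $u'(x)\pm\eta$ therefore eventually exceed the value at $u'(x)$. By convexity, all minimizers then lie within $\eta$ of $u'(x)$. □

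The next lemma turns approximate switches into exact ones.

**Lemma 2** *Let $0<\eta<1/2$. In a model with two priors, suppose that the worst case measure is unique at $x_0<\dots<x_N$, and that the weight of $Q_1$ at these points is alternately below $\eta$ and above $1-\eta$. Then the same market with the priors $Q_{(1-\eta,\eta)}$ and $Q_{(\eta,1-\eta)}$ has $N$ switches at these points.*

*Proof* The convex function $s\mapsto U_{Q_{(s,1-s)}}(x_i)$ has a unique minimizer on $[0,1]$, so it is strictly monotone on each side of it. Its unique minimizer on $[\eta,1-\eta]$ is therefore the nearer endpoint. □

There is one restriction that holds in every model. Write $x\sim x'$ if some increasing affine bijection $\sigma$ of $(\bar x,\infty)$ satisfies $\sigma(x)=x'$ and $u\circ\sigma=\alpha u+\beta$ with $\alpha>0$. We call such a map $\sigma$ an *affine symmetry* of $u$. Define the multiplicative group
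$$\Gamma:=\{c>0:\ I(c\,\cdot)=aI+b\text{ for some }a>0,\ b\in\mathbb R\}$$
and the continuous functions
$$\rho_y(x):=\frac{x-I(yu'(x))}{x-I(2u'(x))}\qquad(y>0).$$
The denominator is positive, and $\rho_2\equiv1$.

**Lemma 3** *(i) The following are equivalent: $x\sim x'$; $\ u'(x')/u'(x)\in\Gamma$; $\ \rho_y(x)=\rho_y(x')$ for all $y>0$.*

*(ii) If $x\sim x'$, then $x$ and $x'$ have the same worst case measures in every model.*

*(iii) If $u$ is HARA, then all wealth levels are equivalent. Otherwise the equivalence classes are discrete, and they are singletons if $u'$ is of closed form.*

*Proof* (i) An affine bijection $\sigma(z)=az+b$ with $a>0$ is a symmetry if and only if $u'\circ\sigma=cu'$ for some $c>0$, that is, $I(c\,\cdot)=aI+b$. Conversely, for $c\in\Gamma$ the affine map $z\mapsto I(cu'(z))$ is a bijection of $(\bar x,\infty)$. This gives the first equivalence. For the second, note that $y\mapsto\rho_y(x)$ is the unique affine transform of $y\mapsto I(yu'(x))$ that equals $0$ at $y=1$ and $1$ at $y=2$.

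(ii) The map $X\mapsto\sigma(X)$ takes the admissible claims for $x$ onto those for $x'$. Hence $U_Q(x')=\alpha U_Q(x)+\beta$ for all $Q$.

(iii) For HARA utility clearly $\Gamma=(0,\infty)$. Conversely, let $\Gamma=(0,\infty)$ and put $I_0:=I-I(1)$. Then $I_0$ satisfies the classical functional equation
$$I_0(cy)=a(c)I_0(y)+I_0(c).$$
Exchanging $c$ and $y$ shows that $a=1+\kappa I_0$ for a constant $\kappa$. If $\kappa=0$, then $I_0$ is a multiple of the logarithm. If $\kappa\neq0$, then $a$ is continuous and multiplicative, hence a power. Since $I(0+)=\infty$, $u$ is HARA in both cases.

By (i) and the continuity of the $\rho_y$, the group $\Gamma$ is closed. For non-HARA $u$ it is therefore trivial or infinite cyclic. If $u'$ is of closed form, then $\Gamma$ is definable and cannot be infinite cyclic. □

## 4 Wealth Dependence in a Complete Market Model

In this section we assume that $u$ is $C^2$ with $u''<0$. Define
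$$f(t):=e^{2t}v''(e^t)>0,\qquad \phi(t):=u(I(e^t)).$$
Then $\phi'=-f$ and $\frac{d}{dt}I(e^t)=-e^{-t}f(t)$. Let $\mathcal E$ be the linear span of the translates of $f$, and let $\mathcal E_+$ be the set of nonempty finite combinations of translates with positive coefficients.

**Definition 3** *The utility function has* order $r<\infty$ *if $f(t)=\sum_jp_j(t)e^{a_jt}$ is a finite sum with distinct real $a_j$ and nonzero real polynomials $p_j$, and $r=\sum_j(1+\deg p_j)$. If there is no such representation, it has* infinite order.

Thus $u$ has finite order if and only if $I$ is a finite linear combination of functions $y^a(\log y)^m$ with $a\in\mathbb R$ and integers $m\ge0$. Order one is HARA utility.

**Theorem 1** *Let $u$ be $C^2$ with $u''<0$.*

*(i) If $u$ has order $r<\infty$, then no complete model with two priors has more than $r-1$ switches in $(\bar x,\infty)$. For every $J$, some complete model has $r-1$ switches in $J$.*

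*(ii) If $u$ has infinite order and $u'$ is of closed form, then for all $J$ and $d$, every continuous path $\gamma:J\to\Delta_d$ is approximable by complete models. In particular, the number of switches in $J$ is unbounded over complete models.*

The proof needs a construction and an approximation lemma. Let $\Pi$ be the Euclidean projection of $\mathbb R^d$ onto $\Delta_d$, and let $T:=\log u'(J)$.

**Proposition 1** *For $g\in\mathcal E^d$ and $w\in\mathcal E_+$, the path $x\mapsto\Pi\big((g/w)(\log u'(x))\big)$ on $J$ is approximable by complete models.*

*Proof* Write $w=\sum_jw_jf(\cdot+s_j)$ with $w_j>0$. In $g$, replace each translate $f(\cdot+s)$ by $(\phi(\cdot+s)-\phi(\cdot+s+h))/h$. For small $h$ this changes $g$ arbitrarily little on $T$. Since $\Pi$ is 1-Lipschitz, it suffices to treat
$$g(t)=\sum_lc_l\,\phi(t+t_l),\qquad c_l\in\mathbb R^d,\quad\sum_lc_l=0.$$

For small $\epsilon>0$ we use the following states and measures.

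| state | $Q_\theta$ | $P$ |
|---|---|---|
| $(i,j,\pm)$, $1\le i\le d$ | $\epsilon w_j(1\pm\epsilon\theta_i)$ | $\epsilon w_je^{s_j}$ |
| $l$ | $\epsilon(1-2\epsilon^2\,c_l\cdot\theta)$ | $\epsilon e^{t_l}$ |

One further state receives the remaining mass, which does not depend on $\theta$. All masses are positive, and $\theta\mapsto Q_\theta$ is affine and injective. With $\mathcal G:=\{G:E_PG=0\}$ we obtain a complete model with $d$ priors. By Lemma 1(i), all dual solutions for $x$ have the same $Q^*/\lambda$. Summing over the states shows that $\lambda$ and $Q^*=Q_{\theta_\epsilon(x)}$ are unique.

The function $F(t,q):=qv(e^t/q)$ satisfies $\partial_qF(t,1)=\phi(t)$ and $\partial_q^2F(t,1)=f(t)$. Up to a term that does not depend on $\theta$, the divergence $v_{e^t}(P|Q_\theta)$ equals
$$\epsilon\sum_{i,j,\pm}w_jF(t+s_j,1\pm\epsilon\theta_i)+\epsilon\sum_lF(t+t_l,1-2\epsilon^2c_l\cdot\theta).$$
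Taylor's formula gives, uniformly in $\theta\in\Delta_d$ and locally uniformly in $t$,
$$v_{e^t}(P|Q_\theta)=C_\epsilon(t)+\epsilon^3\big(w(t)|\theta|^2-2g(t)\cdot\theta+o(1)\big).\tag{3}$$

Consider a sequence along which $\epsilon\to0$, $x_\epsilon\to x\in J$ and $\theta_\epsilon(x_\epsilon)\to\theta$. The additional state has mass tending to one under all measures, so Lemma 1(iii) applies and the multipliers converge to $u'(x)$. By (3), $\theta$ minimizes $w(t)|\theta|^2-2g(t)\cdot\theta$ over $\Delta_d$ for $t=\log u'(x)$. Hence $\theta=\Pi(g(t)/w(t))$. Compactness now yields uniform convergence on $J$. □

The first step of the next proof is Somorjai's construction for rational Müntz approximation [22]. The second uses the Carleman transform of a mean periodic function; see Kahane [15].

**Lemma 4** *Assume that $u$ has infinite order and $u'$ is of closed form. Then every continuous $\psi:T\to\mathbb R^d$ is a uniform limit of quotients $g/w$ with $g\in\mathcal E^d$ and $w\in\mathcal E_+$.*

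*Proof* The function $f$ is of closed form, so $(\log f)'$ has limits in $[-\infty,\infty]$ at both ends of the real line.

*First step.* Suppose that one of the limits is infinite. After reflecting $t\mapsto-t$ if necessary, we may assume that it is $+\infty$. Divide $T$ by points $t_0<\dots<t_m$ with spacing $h$, and fix $M>0$. Choosing $s_1,\dots,s_m$ successively further towards the end in question, we can arrange that the functions $\ell_j(t):=\log(w_jf(t+s_j))$ satisfy
$$\ell_{j+1}'-\ell_j'\ge M\quad\text{on }T.$$
Choose the constants $w_j>0$ so that $\ell_{j+1}(t_j)=\ell_j(t_j)$.

Then $\ell_{j+1}(t)-\ell_j(t)$ has the sign of $t-t_j$ and modulus at least $M|t-t_j|$. For $t\in[t_{i-1},t_i]$ and $|j-i|\ge2$ it follows that $\ell_j(t)\le\ell_i(t)-Mh$. With $w:=\sum_je^{\ell_j}$ and $g:=\sum_j\psi(t_j)e^{\ell_j}$ we get
$$\sup_T|g/w-\psi|\le\sup_{|t-t'|\le2h}|\psi(t)-\psi(t')|+2me^{-Mh}\sup_T|\psi|.$$
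This is small if first $m$ and then $M$ is large.

*Second step.* Suppose that both limits are finite, so that $f(t)\le Ce^{M|t|}$ for some $C,M>0$. We show that $\mathcal E$ is dense in $C(T)$, which proves the lemma with $w=f$. If it is not dense, there is a nonzero finite signed measure $\nu$ on $T$ with $\int f(s+t)\,\nu(dt)=0$ for all $s$. Then
$$b(s):=\int(f1_{[0,\infty)})(s+t)\,\nu(dt)=-\int(f1_{(-\infty,0)})(s+t)\,\nu(dt)$$
is bounded and has compact support. The functions $A(z):=\int e^{zt}\nu(dt)$ and $B(z):=\int b(s)e^{-zs}ds$ are entire, and $A\not\equiv0$. Write
$$L_+f(z):=\int_0^\infty f(t)e^{-zt}dt,\qquad L_-f(z):=-\int_{-\infty}^0f(t)e^{-zt}dt.$$
By Fubini's theorem, $B=A\,L_\pm f$ for $\pm\operatorname{Re}z>M$. So both transforms extend to the same meromorphic function $B/A$. Its real poles lie in $[-M,M]$ and are finite in number, and their principal parts have real coefficients.

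Both transforms of $t^ke^{at}/k!$ equal $(z-a)^{-k-1}$. Hence there is a finite real linear combination $p$ of such functions, with real $a$, for which $L_+(f-p)$ and $L_-(f-p)$ extend to one meromorphic function $R$ without real poles.

The function $f-p$ is of closed form, so it does not change sign near $+\infty$ or near $-\infty$. Landau's theorem ([23], Chapter II, Theorem 5b) states that a finite abscissa of convergence of the Laplace transform of a nonnegative function is a singularity of the transform. Integration over a bounded interval contributes only an entire function. Since $R$ is holomorphic at every real point, both integrals $L_\pm(f-p)$ therefore converge absolutely for all $z$, and both equal $R$. Their difference on the imaginary axis is the Fourier transform of $f-p$, so $f=p$. This contradicts the assumption of infinite order. □

*Proof of Theorem 1* (i) The space $\mathcal E$ is contained in the $r$-dimensional space of sums $\sum_jq_j(t)e^{a_jt}$ with $\deg q_j\le\deg p_j$. Being finite-dimensional and translation invariant, it contains all derivatives of $f$. The functions $f,f',\dots,f^{(r-1)}$ are linearly independent, because a constant coefficient operator that annihilates $f$ must be divisible by $\prod_j(\frac d{dt}-a_j)^{1+\deg p_j}$. So the two spaces agree. A nonzero element has at most $r-1$ real zeros ([19], Part V, Problem 75). Consequently, values at $r$ points can be prescribed arbitrarily.

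For $\lambda=e^t$, Taylor's formula reads
$$v(\lambda y)=v(\lambda)+\lambda v'(\lambda)(y-1)+\int_1^y(y-s)s^{-2}f(t+\log s)\,ds.$$
The integral belongs to $\mathcal E$ as a function of $t$. Substituting $y=dP/dQ$ and taking $Q$-expectations removes the linear term. Hence
$$D(t):=v_{e^t}(P|Q_2)-v_{e^t}(P|Q_1)$$
belongs to $\mathcal E$. Suppose there are $N$ switches, with multipliers $\lambda_0\ge\dots\ge\lambda_N$ by Lemma 1(ii). Since the worst case measures are unique, the numbers $D(\log\lambda_i)$ are nonzero and alternate in sign. So $D$ has at least $N$ zeros, and $N\le r-1$.

Conversely, take $x_0<\dots<x_{r-1}$ in $J$. Choose $g_1\in\mathcal E$ such that $g_1/f$ is alternately $0$ and $1$ at the points $\log u'(x_i)$. Apply Proposition 1 with $g=(g_1,f-g_1)$, $w=f$ and accuracy $1/4$, and then Lemma 2 with $\eta=1/4$.

(ii) Apply Lemma 4 to $\psi(t):=\gamma(I(e^t))$. Since $|\Pi(g/w)-\psi|\le|g/w-\psi|$, Proposition 1 shows that $\gamma$ is approximable. The statement on switches follows from Lemma 2. □

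## 5 Wealth Dependence in an Incomplete Market Model

We return to arbitrary utility functions. Once incomplete models are allowed, the restriction of Lemma 3(ii) is the only one.

**Theorem 2** *A continuous path $\gamma:J\to\Delta_d$ is approximable if and only if $\gamma(x)=\gamma(x')$ for all $x\sim x'$ in $J$. In this case the model for accuracy $\delta$ can be chosen to have distinct states $e_1,\dots,e_d$ with $Q_i(e_i)>1-\delta$, and to satisfy $\|P^*-Q^*\|_1<\delta$ for all $x\in J$.*

**Remark 1** (i) By Lemma 3(iii), the approximable paths are the constant ones if $u$ is HARA. If $u$ is not HARA and $u'$ is of closed form, every continuous path is approximable.

(ii) The priors in Proposition 1 are close to each other. Here they are almost singular, and both $Q^*$ and $P^*$ are close in total variation to the measure with mass $\gamma_i(x)$ at $e_i$.

The proof rests on the embedding of a linear program. Its data are:

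* a bounded set $K=\{\xi:\ell_1(\xi)\ge0,\dots,\ell_m(\xi)\ge0\}$ in a Euclidean space, where the $\ell_j$ are affine and $K^\circ:=\{\xi:\ell_j(\xi)>0\text{ for all }j\}$ is nonempty;
* an affine map $L$ with $L(K)\subset\Delta_d$;
* numbers $y_1,\dots,y_p>0$ and affine functions $c_1,\dots,c_p$, which define the objective
$$\Phi_x(\xi):=\sum_{i=1}^pc_i(\xi)\,\rho_{y_i}(x).\tag{4}$$

**Proposition 2** *For every $\delta>0$ there is a model with $d+p+m+1$ states and $d$ priors with the following properties.*

*(i) $\mathcal P=\{P_\xi:\xi\in K^\circ\}$ for an injective affine map $\xi\mapsto P_\xi$.*

*(ii) Each $x\in J$ has a unique dual solution. It satisfies $P^*=P_{\xi(x)}$ and $Q^*=Q_{L(\xi(x))}$, where*
$$\Phi_x(\xi(x))\le\min_K\Phi_x+\delta.\tag{5}$$

*(iii) There are distinct states $e_1,\dots,e_d$ with $Q_i(e_i)>1-\delta$, and $\|P^*-Q^*\|_1<\delta$ for all $x\in J$.*

*Proof First step.* Since $K$ is bounded and nonempty, there is no nonzero vector on which the linear parts of all $\ell_j$ are nonnegative. By Stiemke's lemma, some combination of the $\ell_j$ with strictly positive coefficients is constant. The constant is positive because $K^\circ\ne\emptyset$. After rescaling, we may assume that $\sum_j\ell_j\equiv1$. Put $y_0:=1$ and $c_0:=-\sum_{i=1}^pc_i$.

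For small $\epsilon>0$, let $\alpha:=1-(p+1)\epsilon-m\epsilon^3$ and $\beta:=1-\epsilon\sum_{i=0}^py_i-\epsilon^3$, and define:

| state | $Q_\theta$ | $P_\xi$ |
|---|---|---|
| $e_i$, $1\le i\le d$ | $\alpha\big((1-\epsilon)\theta_i+\epsilon/d\big)$ | $\beta\big((1-\epsilon)L_i(\xi)+\epsilon/d\big)$ |
| $a_i$, $0\le i\le p$ | $\epsilon$ | $\epsilon\,(y_i+\epsilon c_i(\xi))$ |
| $b_j$, $1\le j\le m$ | $\epsilon^3$ | $\epsilon^3\ell_j(\xi)$ |

The $Q_\theta$ are strictly positive probability measures, and $\theta\mapsto Q_\theta$ is affine and injective. The vector $P_\xi$ has total mass one for every $\xi$ in the ambient space. It is strictly positive if and only if $\xi\in K^\circ$. The values $\ell_j(\xi)$ determine $\xi$ because $K$ is bounded, so $\xi\mapsto P_\xi$ is injective.

Let $\mathcal G$ be the annihilator of all the $P_\xi$. A vector of total mass one annihilates $\mathcal G$ if and only if it is an affine combination of the $P_\xi$, and hence one of them. This proves (i).

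*Second step.* Jensen's inequality on the states $e_i$ gives
$$v_\lambda(P_\xi|Q_\theta)\ge\alpha v\Big(\frac{\lambda\beta}{\alpha}\Big)+\epsilon\sum_{i=0}^pv\big(\lambda y_i+\epsilon\lambda c_i(\xi)\big)+\epsilon^3\sum_{j=1}^mv(\lambda\ell_j(\xi)),\tag{6}$$
with equality if and only if $\theta=L(\xi)$. The first term on the right does not depend on $\xi$. Thus every dual solution $(\lambda,P_\xi,Q_\theta)$ has $\theta=L(\xi)$, and $\xi$ minimizes
$$\Psi_\epsilon(\lambda,\xi):=\sum_{i=0}^p\frac{v(\lambda y_i+\epsilon\lambda c_i(\xi))-v(\lambda y_i)}{\epsilon}+\epsilon\sum_{j=1}^mv(\lambda\ell_j(\xi))$$
over $K^\circ$.

By Lemma 1(i), applied at the states $b_j$, the numbers $\lambda\ell_j(\xi)$ are the same for all dual solutions. Their sum is $\lambda$, so $\lambda$ and $\xi$ are unique. For small $\epsilon$, (iii) can now be read off from the table.

*Third step.* Suppose that (5) fails at points $x_\epsilon\in J$ along a sequence $\epsilon\to0$. Denote the solutions by $(\lambda_\epsilon,\xi_\epsilon)$. We may assume that $x_\epsilon\to x$ and $\xi_\epsilon\to\xi\in K$. For fixed $\xi'\in K^\circ$, the equality case of (6) shows that $v_\mu(P_{\xi'}|Q_{L(\xi')})\to v(\mu)$ for all $\mu>0$. By Lemma 1(iii), $\lambda_\epsilon\to\lambda:=u'(x)$.

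Since $v'=-I$ is continuous, the first sum in $\Psi_\epsilon(\lambda_\epsilon,\xi_\epsilon)$ converges to
$$-\lambda\sum_{i=0}^pc_i(\xi)I(\lambda y_i)=\lambda\sum_{i=1}^pc_i(\xi)\big(x-I(\lambda y_i)\big)=C\,\Phi_x(\xi),$$
where $C:=\lambda(x-I(2\lambda))>0$. The remaining term has nonnegative lower limit, because $v$ is bounded below on bounded subsets of $(0,\infty)$. At a fixed $\xi'\in K^\circ$ this term tends to zero. Therefore
$$C\,\Phi_x(\xi)\le\liminf\Psi_\epsilon(\lambda_\epsilon,\xi_\epsilon)\le\lim\Psi_\epsilon(\lambda_\epsilon,\xi')=C\,\Phi_x(\xi').$$
As $K^\circ$ is dense in $K$, the point $\xi$ minimizes $\Phi_x$ on $K$. By continuity, $\Phi_{x_\epsilon}(\xi_\epsilon)-\min_K\Phi_{x_\epsilon}\to0$, a contradiction. □

*Proof of Theorem 2* Necessity follows from Lemma 3(ii) and the affine independence of the priors.

For sufficiency, fix $\delta>0$ and consider the compact set
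$$S:=\{(x,x')\in J^2:|\gamma(x)-\gamma(x')|\ge\delta/2\}.$$
No pair in $S$ is equivalent, so by Lemma 3(i) each pair is separated by some $\rho_y$. By compactness there are a finite vector $R$ of such functions and $\eta>0$ with $|R(x)-R(x')|^2\ge\eta$ on $S$.

Let $0<\delta'\le\delta$. Choose $z_1,\dots,z_m\in J$, with $m\ge2$, such that $\min_j|R(z_j)-R(x)|^2\le\delta'$ for all $x\in J$. Take $K:=\Delta_m$, regarded as a subset of its affine hull. Put $L(\xi):=\sum_j\xi_j\gamma(z_j)$ and
$$\Phi_x(\xi):=\sum_j\xi_j\big(|R(z_j)|^2-2R(z_j)\cdot R(x)\big)=\sum_j\xi_j|R(z_j)-R(x)|^2-|R(x)|^2.$$
This has the form (4) because $\rho_2\equiv1$.

Proposition 2 with tolerance $\delta'$ gives a model in which $\sum_j\xi_j(x)|R(z_j)-R(x)|^2\le2\delta'$. Hence the indices $j$ with $(x,z_j)\in S$ have total weight at most $2\delta'/\eta$, and
$$|L(\xi(x))-\gamma(x)|\le\delta/2+2\sqrt2\,\delta'/\eta.$$
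This is less than $\delta$ for small $\delta'$. The additional assertions are Proposition 2(iii). □

## 6 Lower and Upper Bounds for the Number of Switches

The last proof uses one state for each of the sample points $z_j$. A better polytope produces oscillations with exponentially fewer states.

**Theorem 3** *(i) Let $u$ be any utility function that is not HARA. For every $J$, $n\ge8$ and $\delta>0$, there is a model with $n$ states and two priors that has at least*
$$2^{\lfloor n/2\rfloor-3}$$
*switches in $J$. Its priors satisfy $Q_1(e_1)>1-\delta$ and $Q_2(e_2)>1-\delta$ for two distinct states $e_1,e_2$.*

*(ii) If $u'$ is semialgebraic, there is a constant $C$, depending only on $u$, such that no model with $n$ states and two priors has more than $C^n$ switches in $(\bar x,\infty)$.*

**Remark 2** For HARA utility there are no switches, by Lemma 3. So the maximal number of switches is either zero or at least exponential in $n$, however close $u$ is to a HARA function and however short $J$ is. The model in (i) can be realized with one period and about $n/2$ assets.

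*Proof* (i) Put $k:=\lfloor n/2\rfloor-3\ge1$.

*First step.* By Lemma 3, some $\rho_y$ is not constant on $J$. Choose constants $A,B$ such that $\chi:=A+B\rho_y$ equals $0$ at one point of $J$ and $1$ at a larger point. By the intermediate value theorem there are $x_0<x_1<\dots<x_{2^k}$ in $J$ with
$$\chi(x_i)=i2^{-k}.$$

*Second step.* Let $K$ be the set of $s=(s_0,\dots,s_k)\in\mathbb R^{k+1}$ satisfying the $2k+1$ inequalities
$$s_k\ge0,\qquad s_j\le2s_{j-1},\qquad s_j\le2-2s_{j-1}\qquad(1\le j\le k).\tag{7}$$
Descending induction on $j$ shows that $K\subset[0,1]^{k+1}$. All inequalities are strict at $(\frac12,\dots,\frac12)$. Define
$$L(s):=(s_k,1-s_k),\qquad\Phi_x(s):=s_0-\sum_{j=1}^k4^{-j}s_j-2\chi(x)s_0.$$
This objective has the form (4) with $p=2$, $y_1=2$ and $y_2=y$.

Let $\tau(z):=\min(2z,2-2z)$ and $h(z):=z(1-z)$. Then $4h=2\tau-\tau^2$ on $[0,1]$. The function $2z-z^2$ is strictly increasing on $[0,1]$, and $0\le s_j\le\tau(s_{j-1})\le1$ on $K$. Hence
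$$4h(s_{j-1})\ge2s_j-s_j^2=s_j+h(s_j),$$
with equality if and only if $s_j=\tau(s_{j-1})$. Multiplying by $4^{-j}$ and summing gives
$$h(s_0)\ge\sum_{j=1}^k4^{-j}s_j+4^{-k}h(s_k).$$
It follows that
$$\Phi_x(s)+\chi(x)^2\ge(s_0-\chi(x))^2+4^{-k}h(s_k)\ge0.$$
The left side vanishes if and only if $s_0=\chi(x)$, $s_j=\tau(s_{j-1})$ for all $j$, and $s_k\in\{0,1\}$.

For $j\ge1$, the map $\tau$ sends $i2^{-j}$ to $i'2^{-(j-1)}$ with $i'\in\{i,2^j-i\}$, which has the same parity as $i$. So the $k$-th iterate of $\tau$ sends $i2^{-k}$ to $0$ for even $i$ and to $1$ for odd $i$. Consequently $\Phi_{x_i}$ has a unique minimizer on $K$, and its last coordinate is alternately $0$ and $1$.

*Third step.* Apply Proposition 2 with $d=2$, $p=2$, $m=2k+1$ and tolerance $\delta'$. The model has $2k+6$ states. If $n$ is odd, we list one inequality twice to obtain $n$ states.

Fix $0<\eta<\min(\delta,1)/2$. The set $K$ is compact, and each of the finitely many $\Phi_{x_i}$ has a unique minimizer. For small $\delta'\le\eta$, (5) therefore forces the weight of $Q_1$ at $x_i$ to be alternately below $\eta$ and above $1-\eta$. Lemma 2 gives $2^k$ switches. The two new priors assign mass at least $(1-\eta)^2>1-\delta$ to $e_1$ and $e_2$, respectively.

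(ii) Suppose there are $N$ switches, and put $W:=U_{Q_1}-U_{Q_2}$. Then $W$ takes nonzero values of alternating sign at $N+1$ points. By the mean value theorem, $W'$ does so at $N$ points. Hence $\{W'>0\}$ has at least $(N-1)/2$ connected components.

By the first order conditions in Section 2, this set is the projection onto the $x$-axis of the set $Z$ of all $(x,X^1,X^2,Y^1,Y^2)\in\mathbb R^{4n+1}$ such that, for $i=1,2$,
$$X^i-x\in\mathcal G,\qquad E_{Q_i}[Y^iG]=0\ \ (G\in\mathcal G),\qquad(X^i(\omega),Y^i(\omega))\in\operatorname{graph}u'\ \ (\omega\in\Omega),$$
and $E_{Q_1}Y^1>E_{Q_2}Y^2$.

Let the graph of $u'$ be described by the signs of $q$ polynomials of degree at most $\kappa$, where $\kappa\ge1$. The other conditions amount to $2n$ linear equations and one linear inequality. So $Z$ is a union of realizations of sign conditions on $\ell\le2n(q+1)+1$ polynomials.

For $\ell$ polynomials of degree at most $\kappa$ on $\mathbb R^M$, Basu, Pollack and Roy [2] show that the realizations of all sign conditions have at most
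$$\sum_{j=0}^M\binom\ell j4^j\kappa(2\kappa-1)^{M-1}\le5^\ell\kappa(2\kappa-1)^{M-1}$$
connected components in total. A projection does not increase the number of components. Thus $N\le1+2\cdot5^\ell\kappa(2\kappa-1)^{4n}\le C^n$. □

## 7 An Example

Consider the two utility functions on $(0,\infty)$ given by
$$I_1(y)=\frac1y+\frac1{y^2}\qquad\text{and}\qquad u_2'(x)=\frac1x+\frac1{x^2}.$$
Both are smooth, both have semialgebraic marginal utility, and neither is HARA. So Theorems 2 and 3 give the same conclusions for both. In complete markets they behave differently.

(i) For $u_1$ we have $f(t)=1+2e^{-t}$, so the order is two. In a complete model with two priors, once increasing wealth has taken the worst case measure from one prior to the other, it never returns to the first.

(ii) For $u_2(x)=\log x-1/x$ we have $I_2(y)=(1+\sqrt{1+4y})/(2y)$. If the order were finite, $\sqrt{1+4e^t}$ would extend to an entire function. This is impossible because $1+4e^z$ has simple zeros. By Theorem 1(ii), every continuous path is approximable by complete models.

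Nevertheless, a complete $n$-state model has at most $2n+1$ switches for $u_2$. To see this, let $D(\lambda):=v_\lambda(P|Q_2)-v_\lambda(P|Q_1)$. Then $(\lambda D'(\lambda))'$ is a linear combination of at most $2n$ functions
$$(\lambda+a)^{-1/2}=\int_0^\infty e^{-\lambda s}e^{-as}(\pi s)^{-1/2}ds,\qquad a>0.$$
A sum of $2n$ real exponentials changes sign at most $2n-1$ times. A nonzero Laplace transform has no more real zeros than its integrand has sign changes ([19], Part V, Problem 80). On the other hand, $N\ge2$ switches make $D$ alternate in sign at $N+1$ points, as in the proof of Theorem 1. By two applications of the mean value theorem, $(\lambda D')'$ then alternates in sign at $N-1$ points. Hence $N-2\le2n-1$.

The maximal numbers of switches with $n$ states compare as follows.

| utility | complete models | all models |
|---|---|---|
| HARA | $0$ | $0$ |
| $u_1$ | at most $1$ | $2^{\Theta(n)}$ |
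| $u_2$ | unbounded in $n$, at most $2n+1$ | $2^{\Theta(n)}$ |

## 8 Marginal Prices

Proposition 2 also applies to a single prior. Then $P^*=P^*(x)$ is the minimax martingale measure of [11], and $E_{P^*(x)}B$ is the marginal price of a claim $B$ in the sense of Davis [4]. The wealth dependence of this price, whose existence was shown in [16], can be exponentially oscillatory.

**Proposition 3** *Let $u$ be a utility function that is not HARA, and let $k\ge1$ and $0<\delta<1/2$. For every $J$ there are a model with $2k+5$ states and one prior, a claim $B$, and points $x_0<\dots<x_{2^k}$ in $J$ such that:*

*(i) the set of arbitrage-free prices of $B$ is $(0,1)$;*

*(ii) the marginal price of $B$ at $x_i$ is below $\delta$ for even $i$ and above $1-\delta$ for odd $i$.*

*Proof* Take $K$, $\Phi_x$ and the points $x_i$ from the proof of Theorem 3, and apply Proposition 2 with $d=1$. The mass of $P_s$ at the state belonging to the inequality $s_k\ge0$ in (7) is a positive multiple of $s_k$. So a suitable multiple $B$ of the indicator of this state satisfies $E_{P_s}B=s_k$. The coordinate $s_k$ has range $[0,1]$ on $K$, hence range $(0,1)$ on its interior $K^\circ$. This proves (i). For sufficiently small tolerance, (ii) follows from (5) and the uniqueness of the minimizers of the $\Phi_{x_i}$. □
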